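\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\pr}{{\bf P}}
\newcommand{\exn}{{\bf E\,}}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\ze}{\zeta}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lal}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\title{On the G\"artner--Ellis theorem in spaces of growing dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\ze_T$ be a random vector in a finite-dimensional normed space $E_T$ that may change with~$T$. Assume that the functions
\[
A_T(\mu)=T^{-1}\ln\exn\big(e^{T\ip{\mu}{\ze_T}};\|\ze_T\|\le M_T\big),\qquad M_T\to\infty,
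\]
are bounded and asymptotically smooth, uniformly on balls of the dual space. We determine when the asymptotics of $A_T$ yield the uniform local large deviation principle (LLDP), with the Legendre--Fenchel transform of $A_T$ as the rate function. The answer depends on the logarithm $\kappa_T$ of the number of facets needed to approximate the unit ball of $E_T$ within some constant factor. If $\kappa_T=o(T)$, then the LLDP holds, along with an upper bound for arbitrary bounded Borel sets. No exponential tightness is assumed, and the dimension can be as large as $e^{o(T)}$. If $\kappa_T=O(T)$, then the LLDP holds if and only if the level sets of the rate function have metric entropy~$o(T)$. In all other cases, knowing $A_T$ up to $o(1)$ never suffices for the LLDP. Under a bound on the variances of all exponential tilts, we also prove two-sided non-asymptotic inequalities.

\bigskip\noindent
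{\em Key words and phrases}: local large deviation principle, G\"artner--Ellis theorem, high dimension, metric entropy, nonlinear large deviations.

\bigskip\noindent
{\em AMS 2020 Subject Classification}: Primary 60F10; secondary 46B07, 60B12, 60E15.
\end{abstract}

\section{Introduction and the main results}

The G\"artner--Ellis theorem \cite{Ga77,El84} recovers the large deviation probabilities of random vectors $\ze_T\in\R^d$ from the asymptotics of their moment generating functions. K.~Borovkov~\cite{Bo26} showed that the local form of this theorem needs no integrability assumptions. Namely, suppose that the functions
\begin{equation}\label{AT}
A_T(\mu):=\frac1T\ln\exn\big(e^{T\ip{\mu}{\ze_T}};\,\|\ze_T\|\le M_T\big)
\end{equation}
converge to an essentially smooth limit $A$ when $M_T\to\infty$ slowly enough. Then the local large deviation principle (LLDP) of~\cite{BoMo10} holds, with the rate function
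\[
\lal_A(\al):=\sup_\mu\big(\ip{\mu}{\al}-A(\mu)\big).
\]
The limit $A$ is called the weak sense fundamental function in~\cite{Bo26}.

The dimension is fixed in these results. However, the number of coordinates of a trajectory, a histogram, a random matrix or a random graph usually grows with~$T$. The standard way to treat such objects is to place them in one infinite-dimensional space and prove exponential tightness separately, as required by Baldi's theorem (\cite{Ba88}; see Section~4.5 in~\cite{DeZe09}). For trajectories, see also~\cite{BoBo26}. We ask how far the functions~\eqref{AT} can do the job on their own. The following example shows that both the dimension and the norm matter.

\begin{Example}\label{Ex1}
Let $\ze_T$ be a centred Gaussian vector in $\R^{d}$, $d=T$, with covariance $T^{-1}I$. Without truncation, $A_T(\mu)=|\mu|^2/2$, where $|\cdot|$ is the Euclidean norm. Its transform vanishes at the origin, yet small Euclidean neighbourhoods of the origin have exponentially small probabilities. In the maximum norm this obstacle disappears, since $\|\ze_T\|_\infty\to0$ in probability.

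If instead $\ze_T$ is uniform on the Euclidean unit sphere and $d/T\to\infty$, then $0\le A_T(\mu)\le T|\mu|^2/(2d)\to0$. The limit does not distinguish $\ze_T$ from the zero vector.
\end{Example}

From now on, $T$ runs through a sequence tending to infinity, and $\ze_T$ is a random vector in a finite-dimensional real normed space~$E_T$. We write $\|\cdot\|$ for the norms in $E_T$ and in its dual~$E_T^*$. Fix levels $1\le M_T\to\infty$ and define $A_T$ on $E_T^*$ by~\eqref{AT}. The choice $M_T=\infty$ is allowed if it makes $A_T$ finite everywhere. Unless stated otherwise,
\[
D_T:=\lal_{A_T}\ge -A_T(0)\ge0 .
\]
The open and closed balls of radius $\ep$ centred at $\al$ are denoted by $(\al)_\ep$ and $[\al]_\ep$. Their unions over $\al\in B$ are denoted by $(B)_\ep$ and $[B]_\ep$, and $D(B):=\inf_BD$.

As the space varies, the large deviation bounds have to be stated uniformly.

\begin{Def}\label{def_lldp}
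The family $\{\ze_T\}$ satisfies the {\em LLDP\/} with rate functions $D_T$ if, for any $\eta>0$, $R<\infty$ and any sufficiently small fixed $\ep>0$, the following holds for all large~$T$. For every $\al\in E_T$ with $\|\al\|\le R$,
\begin{align}
T^{-1}\ln\pr(\ze_T\in(\al)_\ep)&\ge-D_T(\al)-\eta&&\text{if }D_T(\al)\le R,\label{L}\\
T^{-1}\ln\pr(\ze_T\in B)&\le-\min\{D_T((B)_\ep),R\}+\eta&&\text{for }B=(\al)_\ep.\label{U}
\end{align}
It satisfies the {\em extended LDP\/} if, in addition, \eqref{U} holds simultaneously for all Borel sets $B\subset[0]_{M_T}$.
\end{Def}

When $E_T=\R^d$ and $D_T$ is a fixed lower semicontinuous function, this is the usual LLDP, by compactness. The term ``extended LDP'' follows~\cite{BoMo10}.

We will use two conditions on the functions~$A_T$.

\medskip\noindent
{\bf [S]} ({\em Smoothness.}) For any $K<\infty$, one has $\limsup_{T}\sup_{\|\mu\|\le K}|A_T(\mu)|<\infty$ and
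\[
\lim_{t\searrow0}\,\limsup_{T\to\infty}\sup_{\|\mu\|\le K,\ \|\theta\|\le1}
\frac{A_T(\mu+t\theta)+A_T(\mu-t\theta)-2A_T(\mu)}t=0 .
\]

\noindent
{\bf [C]} ({\em Low complexity.}) For any $v,\ep>0$, the set $\{D_T\le v\}$ can be covered by $e^{o(T)}$ balls of radius~$\ep$.

\medskip
If $E_T=\R^d$ and $A_T$ converges to a finite function $A$, then [S] means that $A$ is differentiable, and [C] is automatic. In general, under [S], condition [C] is equivalent to the same covering property for the sets of gradients $\{\nabla A_T(\mu):\|\mu\|\le K\}$, $K<\infty$ (see Section~\ref{S21}). Chatterjee and Dembo~\cite{ChDe16} introduced a sufficient condition of that form in the theory of nonlinear large deviations. There it is imposed on a function of independent variables, whereas here it concerns~$A_T$.

The geometry of the space enters through the following quantity, which is familiar from the local theory of normed spaces~\cite{FLM77}.

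\begin{Def}
For a normed space $E$ and $\la\ge1$, put $\kappa_\la(E):=\ln N$, where $N$ is the least number of functionals $\theta_1,\dots,\theta_N$ with $\|\theta_i\|\le1$ such that
\begin{equation}\label{norming}
\|x\|\le\la\max_{i\le N}\ip{\theta_i}{x},\qquad x\in E.
\end{equation}
\end{Def}

A $\frac12$-net in the dual unit ball shows that $\kappa_2(E)\le(\ln5)\dim E$. But $\kappa_\la$ can be much smaller than the dimension: for instance, $\kappa_1(\ell_\infty^d)\le\ln(2d)$.

Our main result is the following trichotomy.

\begin{Theorem}\label{t1}
Let $\{\ze_T\}$ satisfy {\rm[S]}.

{\rm(i)} If $\kappa_\la(E_T)=o(T)$ for some $\la$, then the extended LDP, and hence the LLDP, holds with the rate functions $D_T=\lal_{A_T}$.

{\rm(ii)} If $\kappa_\la(E_T)=O(T)$ for some $\la$, then the LLDP with these rate functions, the extended LDP and condition {\rm[C]} are all equivalent. Moreover, the lower bound~\eqref{L} implies {\rm[C]} for arbitrary spaces~$E_T$.

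{\rm(iii)} If $\kappa_\la(E_T)=O(T)$ holds for no $\la$, then there are random vectors $\ze_T'\in E_T$ whose functions~\eqref{AT}, with truncation level $M_T+1$, equal $A_T+o(1)$ uniformly on balls, whereas
\[
\liminf_{T\to\infty}\frac1T\ln\sup_{\al\in E_T}\pr\big(\ze'_T\in(\al)_{1/4}\big)=-\infty .
\]
In particular, $\{\ze_T'\}$ satisfies {\rm[S]} but violates~\eqref{L}.
\end{Theorem}

\begin{Rem}\label{rem_o1}
One only needs to know $A_T$ asymptotically. If $\widetilde A_T$ are finite convex functions with $\widetilde A_T-A_T\to0$ uniformly on balls, then replacing $A_T,D_T$ by $\widetilde A_T,\lal_{\widetilde A_T}$ does not affect the validity of [S], [C], the bound~\eqref{L} or the extended LDP. This is proved in Section~\ref{S21}. Thus, under [S], the asymptotics of $A_T$ decide whether the LLDP holds in cases (i) and (ii), and they can never guarantee it in case~(iii).
\end{Rem}

\begin{Rem}
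Condition [S] excludes fundamental functions with infinite values, which are allowed in fixed dimension in~\cite{Bo26}. Also, for a general sequence of norms covered by (ii) but not by~(i), we do not claim that some family satisfying [S] violates~[C]. The next corollary shows that this is so for several classical norms.
\end{Rem}

\begin{Cor}\label{c1}
Condition {\rm[S]} implies the LLDP with $D_T=\lal_{A_T}$ for every family $\ze_T\in E_T$ if and only if

{\rm(a)} $d_T=o(T)$, when $E_T=\ell_p^{d_T}$ with a fixed $p\in[1,\infty)$;

{\rm(b)} $\ln d_T=o(T)$, when $E_T=\ell_\infty^{d_T}$;

{\rm(c)} $d_T=o(T)$, when $E_T$ consists of the $d_T\times d_T$ matrices, with the operator norm or the cut norm $\max_{I,J}|\sum_{i\in I,j\in J}x_{ij}|$.
\end{Cor}

In a fixed Banach space, part (ii) allows one to replace exponential tightness by a count of the degrees of freedom. In exchange, convergence and smoothness are required uniformly on balls.

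\begin{Cor}\label{c2}
Let $E$ be a Banach space and $D$ a convex rate function on $E$ with compact level sets. Suppose that $A=\lal_D$ is finite and uniformly Fr\'echet differentiable on bounded subsets of~$E^*$. Let $\ze_T$ take values in a non-random subspace of dimension $O(T)$, and let the functions $T^{-1}\ln\exn e^{T\ip{\mu}{\ze_T}}$ be finite and converge to $A(\mu)$ uniformly on bounded sets. Then $\{\ze_T\}$ satisfies the usual LDP in $E$ with the rate function~$D$. If $\dim E=\infty$, then the bound $O(T)$ cannot be replaced by any $d_T$ with $d_T/T$ unbounded.
\end{Cor}

\begin{Example}
Let $E_T$ be Euclidean of dimension $O(T)$. Suppose that $A_T(\mu)=\frac12\ip{\mu}{\Sigma_T\mu}+o(1)$ uniformly on balls, where the matrices $\Sigma_T\ge0$ have bounded operator norms. Condition [C] means that, for any $\ep>0$, only $o(T)$ eigenvalues of $\Sigma_T$ exceed~$\ep$. So, whatever else is true of $\ze_T$, the LLDP with $D_T=\lal_{A_T}$ holds if and only if $\operatorname{tr}\Sigma_T=o(T)$.
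\end{Example}

\begin{Rem}
It is also shown in~\cite{Bo26} that the LLDP with a rate function $D$ implies $A_T\to\lal_D$ for slowly growing~$M_T$. This converse fails for every norm once $\dim E_T\ge cT$, $c>0$. Take a unit vector $e$, and let $\ze_T$ be $0$ with probability $\frac12$ and uniform on $(e/2)_{1/4}$ otherwise. An $\ep$-ball that misses $0$ has probability at most $(4\ep)^{cT}$, so the LLDP holds with $D(0)=0$ and $D=\infty$ elsewhere. Here $\lal_D=0$, but $A_T(\theta)\ge\frac14-o(1)$ if $\|\theta\|=\ip{\theta}{e}=1$. Thus the two halves of the theorem in~\cite{Bo26} have different ranges of validity in high dimension.
\end{Rem}

When second derivatives are under control, one has explicit inequalities. The upper one extends the exponential Chebyshev bound from convex sets to all Borel sets, at the price of an enlargement that depends neither on the set nor on its probability.

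\begin{Theorem}\label{t2}
Let $X$ be a random vector in a finite-dimensional normed space~$E$. Suppose that $\psi(\mu):=\ln\exn e^{\ip{\mu}{X}}$ is finite everywhere, and put $D:=\lal_\psi$.

{\rm(i)} Let $E=\ell_\infty^N$, $\sigma>0$, and $\partial^2\psi(\mu)/\partial\mu_i^2\le\sigma^2$ for all $\mu$ and~$i$. Put $r:=\sigma\sqrt{2\ln(4N)}$. Then, for any Borel set $B$, $\al\in E$ and $\ep>0$,
\begin{align}
\pr(X\in B)&\le\exp\{-D([B]_r)\},\label{nU}\\
\pr(X\in[\al]_{r+\ep})&\ge\tfrac14\exp\{-(1+2\sigma/\ep)D(\al)\}.\label{nL}
\end{align}

{\rm(ii)} Let $E$ be arbitrary and $\nabla^2\psi(\mu)\le\Sigma$ for all $\mu$, where $\Sigma\ne0$ is the covariance of a centred Gaussian vector~$G$. Put $\sigma^2:=\max_{\|\theta\|\le1}\ip{\theta}{\Sigma\theta}$. There is an absolute constant $C$ such that, with $r:=C\,\exn\|G\|$, inequality~\eqref{nL} holds, and \eqref{nU} holds with an extra factor $C$ on the right. Moreover, for any $1$-Lipschitz function $f$ on~$E$,
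\begin{equation}\label{mf}
\big|\ln\exn e^{f(X)}-\sup(f-D)\big|\le 2C(1+\exn\|G\|).
\end{equation}
\end{Theorem}

\begin{Rem}
The radius in part (i) cannot be reduced by any constant factor. Indeed, let $X$ be standard Gaussian and $\eta\in(0,\frac12)$. The set $B=\{\|x\|_\infty\ge(1-\eta)\sqrt{2\ln N}\}$ has probability tending to one as $N\to\infty$, while $D([B]_{r'})=\eta^2\ln N$ for $r'=(1-2\eta)\sqrt{2\ln N}$.
\end{Rem}

\begin{Rem}
For Gaussian $X$, the upper bound in (ii) follows from Borell's inequality~\cite{Bor75}. On the discrete cube, bounds of type~\eqref{mf} are due to Eldan~\cite{El18} and Augeri~\cite{Au21}; the latter uses the smaller Rademacher width. For general compactly supported laws, Augeri~\cite{Au20} gave a bound in terms of covering numbers.

Our proof of Theorem~\ref{t2} combines convex duality with two known devices from universal coding. In part~(i) this is Maurey-type random rounding, as used for $\ell_1$-penalised likelihoods in~\cite{BHLL08}. In part~(ii) it is covering followed by chaining, as in~\cite{CeLu01,Mo23}.
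\end{Rem}

\begin{Example}
Consider a random graph on $n$ labelled vertices. Suppose that its edge indicators are pairwise non-positively correlated after every exponential tilt by edge weights. For sets of vertices $I,J$, let $X_{I,J}$ count the adjacent pairs in $I\times J$. Theorem~\ref{t2}(i) applies with $N=4^n$ and $\sigma^2=n^2/2$, so that $r\le2n^{3/2}$. This gives two-sided large deviation bounds with resolution $O(n^{-1/2})$ in the cut norm divided by~$n^2$. For a graph with arbitrary dependence, the resolution is still $o(1)$ if the tilted variances of the $X_{I,J}$ are uniformly $o(n^3)$. For independent edges, see~\cite{ChVa11} and the quantitative results in~\cite{CDP24}.
\end{Example}

\section{Proof of Theorem~\ref{t1} and its corollaries}

The usual proof of the upper bound covers a bounded set by small balls, which is too costly unless $\dim E_T=o(T)$. Instead, we show that every set of not too small probability carries a tilted measure under which each linear functional is concentrated (Lemma~\ref{l2}). An argument with barycentres then gives concentration in norm (Lemma~\ref{l3}). Lemmas~\ref{l1} and~\ref{l2} use penalised maximisation, in the manner of Ekeland's principle~\cite{Ek74}. We often omit the subscript~$T$.

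\subsection{Preliminaries}\label{S21}

\begin{Lemma}\label{l1}
Let $A$ be a finite convex function on the dual of a finite-dimensional normed space, $D=\lal_A$ and $\de>0$. Then
\begin{equation}\label{dual}
\min_{[\al]_\de}D=\sup_\mu\big(\ip{\mu}{\al}-A(\mu)-\de\|\mu\|\big).
\end{equation}
If $A$ is differentiable, $A(0)\le0$ and $D(\al)<\infty$, then there is a $\mu$ such that $y:=\nabla A(\mu)$ satisfies
\[
\|\mu\|\le D(\al)/\de,\qquad\|y-\al\|\le\de,\qquad D(y)=\ip{\mu}{y}-A(\mu)\le D(\al).
\]
\end{Lemma}

\begin{proof}
Identity~\eqref{dual} is the formula for the transform of a sum of two finite convex functions (Theorem~16.4 in~\cite{Ro70}). The function being maximised is non-negative at $0$ and does not exceed $D(\al)-\de\|\mu\|$. So it has a maximiser $\mu$, and $\de\|\mu\|\le D(\al)$. At that point, $\al-y$ is a subgradient of $\de\|\cdot\|$. Hence $\|\al-y\|\le\de$ and $\ip{\mu}{\al-y}=\de\|\mu\|\ge0$, which gives the last inequality.
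\end{proof}

Assume [S]. By convexity, $A_T(\mu-t\theta)-A_T(\mu)\ge-t\ip{\theta}{\nabla A_T(\mu)}$. Therefore, for any $K,\de>0$, there is a $t>0$ such that, for all large~$T$,
\begin{equation}\label{S1}
A_T(\mu+t\theta)-A_T(\mu)\le t\ip{\theta}{\nabla A_T(\mu)}+t\de,\qquad\|\mu\|\le K,\ \|\theta\|\le1.
\end{equation}
Further,
\[
\|\al\|\le D_T(\al)+\sup_{\|\theta\|\le1}A_T(\theta),\qquad
\|\nabla A_T(\mu)\|\le\sup_{\|\theta\|\le1}A_T(\mu+\theta)-A_T(\mu).
\]
Thus each level set of $D_T$ is bounded uniformly in large~$T$. So are $\nabla A_T(\mu)$ and $D_T(\nabla A_T(\mu))$ for $\|\mu\|\le K$. By Lemma~\ref{l1}, the set $\{D_T\le v\}$ lies within distance $\de$ of $\{\nabla A_T(\mu):\|\mu\|\le v/\de\}$. These facts give the gradient form of~[C].

To justify Remark~\ref{rem_o1}, put $\widetilde D_T:=\lal_{\widetilde A_T}$ and fix $v,\de>0$. Let $D_T(\al)\le v$ and $K:=(v+1)/\de$. The concave function $g(\mu):=\ip{\mu}{\al}-\widetilde A_T(\mu)-\de\|\mu\|$ satisfies $g(0)\ge-o(1)$ and
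\[
g(\mu)\le D_T(\al)-\de\|\mu\|+o(1),\qquad\|\mu\|\le K.
\]
For large $T$, it is smaller than $g(0)$ on the sphere $\|\mu\|=K$, and hence also outside that sphere. By~\eqref{dual},
\begin{equation}\label{compare}
\widetilde D_T([\al]_\de)\le D_T(\al)+o(1)\quad\text{uniformly on }\{D_T\le v\}.
\end{equation}
The same holds with $D_T$ and $\widetilde D_T$ interchanged. Taking $\de=\ep/2$ transfers [C], \eqref{L} and the extended LDP from either function to the other. Condition [S] is clearly unaffected.

\subsection{Two lemmas on tilted measures}

\begin{Lemma}\label{l2}
Let $B\subset[0]_{M_T}$ be a Borel set with $\pr(\ze_T\in B)=e^{-Tv}>0$, and let $a\in(0,1)$, $\de>0$. There exist a $\mu$ with $\|\mu\|\le v/\de$ and a probability measure $Q$ on $B$ such that
\begin{equation}\label{touch}
\frac1T\ln\int e^{T\ip{\theta}{x}}Q(dx)\le a\big[A(\mu+\theta/a)-A(\mu)\big]+\de\|\theta\|,\qquad\theta\in E_T^*,
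\end{equation}
and $(1-a)D(y)\le v$ for $y:=\nabla A(\mu)$.
\end{Lemma}

\begin{proof}
The function $A_B(\mu):=T^{-1}\ln\exn(e^{T\ip{\mu}{\ze}};\ze\in B)$ is convex and differentiable, with $A_B\le A$ and $A_B(0)=-v$. Put
\[
\Phi(\mu):=A_B(a\mu)-aA(\mu)-a\de\|\mu\| .
\]
Since $A_B(a\mu)\le aA_B(\mu)-(1-a)v$, we have $\Phi(\mu)\le-(1-a)v-a\de\|\mu\|$. On the other hand, $\Phi(0)\ge-v$. So $\Phi$ attains its maximum at some $\mu$ with $\de\|\mu\|\le v$. Let
\[
Q(dx):=e^{T(a\ip{\mu}{x}-A_B(a\mu))}\,\pr(\ze\in dx),\qquad x\in B.
\]
The left-hand side of~\eqref{touch} equals $A_B(a\mu+\theta)-A_B(a\mu)$. Thus \eqref{touch} follows from $\Phi(\mu+\theta/a)\le\Phi(\mu)$.

The derivative of $s\mapsto\Phi(s\mu)$ vanishes at $s=1$, whence $\ip{\mu}{\nabla A_B(a\mu)}\ge\ip{\mu}{y}$. Using convexity and then $\Phi(\mu)\ge-v$, we get
\[
A(\mu)\ge A_B(\mu)\ge A_B(a\mu)+(1-a)\ip{\mu}{y}\ge aA(\mu)-v+(1-a)\ip{\mu}{y}.
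\]
As $D(y)=\ip{\mu}{y}-A(\mu)$, this is the last assertion.
\end{proof}

\begin{Lemma}\label{l3}
Assume {\rm[S]}. Suppose that either $\kappa_\la(E_T)=o(T)$, or $\kappa_\la(E_T)=O(T)$ and {\rm[C]} holds. Fix $a\in(0,1]$ and $\de>0$. Let probability measures $Q_T$ satisfy~\eqref{touch} with $\mu=\mu_T$, where $\sup_T\|\mu_T\|<\infty$. Then, for $y_T:=\nabla A_T(\mu_T)$,
\[
Q_T\big((y_T)_{7\la\de}\big)\to1 .
\]
\end{Lemma}

\begin{proof}
For a Borel set $H$ with $Q(H)\ge e^{-Tu}$, let $b=b(H):=\int_Hx\,Q(dx)/Q(H)$ be its barycentre. Jensen's inequality and~\eqref{touch} give
\begin{equation}\label{jensen}
\ip{\theta}{b}\le u+a\big[A(\mu+\theta/a)-A(\mu)\big]+\de\|\theta\|,\qquad\theta\in E_T^*.
\end{equation}
We draw two conclusions. First, take $\theta=at\theta'$ with $\|\theta'\|\le1$ and $t$ from~\eqref{S1}. Then, for large~$T$,
\begin{equation}\label{near}
\|b(H)-y\|\le2\de+u/(at).
\end{equation}
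Second, take $\theta=a(\nu-\mu)$ with an arbitrary~$\nu$. Then
\[
\ip{\nu}{b}-A(\nu)-\de\|\nu\|\le u/a+\ip{\mu}{b}-A(\mu)+\de\|\mu\| .
\]
For fixed $u$, the right-hand side is bounded uniformly in $H$ and large $T$, by~\eqref{near}. In view of~\eqref{dual}, there is a constant $v=v(u)$ such that
\begin{equation}\label{level}
b(H)\in[\{D\le v\}]_\de .
\end{equation}

Now suppose that $Q(\|x-y\|\ge7\la\de)\ge c>0$ along a subsequence. By~\eqref{norming}, this event can be partitioned into $N=e^{\kappa_\la(E_T)}$ Borel sets $H_i$ such that $\ip{\theta_i}{x-y}\ge7\de$ on~$H_i$. Keep only those with $Q(H_i)\ge c/(2N)$. Their total mass is at least $c/2$, and each satisfies
\begin{equation}\label{far}
\|b(H_i)-y\|\ge7\de .
\end{equation}
If $\ln N=o(T)$, this already contradicts~\eqref{near} with $u=o(1)$.

Let $\ln N=O(T)$ and [C] hold. Then \eqref{level} applies to all the retained sets with one constant~$v$. By [C], their barycentres lie in $e^{o(T)}$ closed balls of radius~$2\de$. So, for one of these balls, the union $H$ of the retained sets whose barycentres belong to it has mass $Q(H)\ge e^{-o(T)}$. The point $b(H)$ is a convex combination of these barycentres and lies in the same ball. Therefore $\|b(H)-y\|\ge7\de-4\de=3\de$ by~\eqref{far}. But \eqref{near} gives $\|b(H)-y\|\le2\de+o(1)$, a contradiction.
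\end{proof}

\subsection{Proof of parts (i) and (ii)}

We first derive the extended LDP under the assumptions on $A_T$ and $E_T$ made in Lemma~\ref{l3}. Fix $\ep,\eta,R>0$.

{\em Lower bound.} Take any points $\al_T$ with $D_T(\al_T)\le R$, possibly along a subsequence. Lemma~\ref{l1} provides $\mu$ and $y=\nabla A(\mu)$ with $\|\mu\|\le2R/\ep$, $\|y-\al\|\le\ep/2$ and $D(y)\le D(\al)$. The measure
\[
Q(dx):=e^{T(\ip{\mu}{x}-A(\mu))}\,\pr(\ze\in dx),\qquad\|x\|\le M_T,
\]
satisfies~\eqref{touch} with $a=1$ and any $\de>0$. By Lemma~\ref{l3}, $Q((y)_{\ep'})\to1$ for each fixed $\ep'\in(0,\ep/2)$. Also,
\[
\pr(\ze\in(\al)_\ep)\ge\exp\{-T(D(y)+\ep'\|\mu\|)\}\,Q((y)_{\ep'}).
\]
Choosing $\ep'$ with $2R\ep'/\ep<\eta$ gives~\eqref{L} for large~$T$. The bound is uniform because the points $\al_T$ were arbitrary.

{\em Upper bound.} Suppose that \eqref{U} fails for sets $B_T\subset[0]_{M_T}$ along a subsequence. Then $\pr(\ze_T\in B_T)=e^{-Tv_T}$, where
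\[
0\le v_T<\min\{D_T((B_T)_\ep),R\}-\eta .
\]
Apply Lemma~\ref{l2} with $\de:=\ep/(7\la)$ and with $a$ so small that $Ra/(1-a)\le\eta$. The resulting $\mu_T$ are bounded, so $Q_T((y_T)_\ep)\to1$ by Lemma~\ref{l3}. Since $Q_T(B_T)=1$, we have $y_T\in(B_T)_\ep$ for large~$T$. Hence
\[
D_T((B_T)_\ep)\le D_T(y_T)\le v_T/(1-a)\le v_T+\eta,
\]
a contradiction.

{\em Necessity of\/} [C]. Now let the spaces be arbitrary and assume~\eqref{L}. Fix $v,\ep>0$. Choose $R\ge\max\{v,\ep\}$ so that the convex set $L:=\{D_T\le v\}$ lies in $[0]_R$ for large~$T$. We may assume that $L$ is non-empty. Let $F\subset L$ be a maximal set of points at mutual distances at least~$\ep$. The $\ep$-balls centred in $F$ cover~$L$.

Put $s:=\ep/(8R)\le1/8$ and fix $k\ge1$. The points
\[
\sum_{j=0}^{k-1}s^jx_j\Big/\sum_{j=0}^{k-1}s^j,\qquad x_0,\dots,x_{k-1}\in F,
\]
belong to~$L$. If two sequences $(x_j)$ first differ at index $j$, the distance between the corresponding points is at least
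\[
(1-s)\Big(s^j\ep-\frac{2Rs^{j+1}}{1-s}\Big)=s^j\ep\Big(\frac34-s\Big)\ge\frac{s^k\ep}2 .
\]
So there are $|F|^k$ disjoint balls centred in $L$, of a radius that does not depend on~$T$. By~\eqref{L}, each has probability at least $e^{-T(v+1)}$ for large~$T$. Thus $\limsup_T T^{-1}\ln|F|\le(v+1)/k$. Letting $k\to\infty$ proves~[C].

The extended LDP contains the LLDP, and the latter contains~\eqref{L}. Parts (i) and (ii) follow.\hfill$\Box$

\subsection{Proof of part (iii)}

We use Dvoretzky's theorem with Milman's estimate (see~\cite{MiSc86}). It states that every $d$-dimensional normed space has a subspace of dimension $m\ge c_0\ln d$ carrying a Euclidean norm with $|x|\le\|x\|\le2|x|$. Here $c_0>0$ is absolute. We also use the standard bound $\pr(U_1\ge u)\le e^{-mu^2/2}$, $u>0$, for $U$ uniform on the Euclidean unit sphere in~$\R^m$.

\begin{Lemma}\label{l4}
For each $\de\in(0,1)$ there is a constant $C_\de$ with the following property. If $E$ is finite-dimensional, $s\ge1$ and $\kappa_{2/\de}(E)>C_\de s$, then there is a random vector $Y\in E$ with $\|Y\|=1$ and
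\[
\pr(\ip{\theta}{Y}\ge\de)\le e^{-s}\quad\text{whenever }\|\theta\|\le1.
\]
\end{Lemma}

\begin{proof}
Suppose there is no such~$Y$. Then every distribution on the unit sphere gives mass greater than $e^{-s}$ to some half-space $\{\ip{\theta}{x}\ge\de\}$ with $\|\theta\|\le1$. Put $d:=\dim E$.

Apply this first to $U/\|U\|$, with $U$ uniform on the Euclidean unit sphere of the subspace from Dvoretzky's theorem. The restriction of $\theta$ has Euclidean norm at most~$2$, and $\|U\|\ge1$. Hence $e^{-s}<e^{-m\de^2/8}$, so that $\ln d\le8s/(c_0\de^2)$.

Next take a $(\de/2)$-net $F$ in the unit sphere, with $|F|\le(1+4/\de)^d$. Remove its points greedily: at each step, choose a half-space of the above form that contains more than a fraction $e^{-s}$ of the remaining points. No points are left after $N\le1+e^s\ln|F|$ steps. The chosen functionals satisfy $\max_i\ip{\theta_i}{x}\ge\de/2$ for all unit vectors~$x$. Thus, for a suitable~$C_\de$,
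\[
\kappa_{2/\de}(E)\le\ln\big(1+e^sd\ln(1+4/\de)\big)\le C_\de s .\qedhere
\]
\end{proof}

Under the assumption of (iii), there are $T_k\nearrow\infty$, $k\ge2$, such that $T_k\ge1$ and $\kappa_{2k}(E_{T_k})>C_{1/k}\,kT_k$. For $T=T_k$, let $Y_T$ be given by Lemma~\ref{l4} with $\de=1/k$ and $s=kT$. Multiplying by an independent random sign, we may take $Y_T$ symmetric. Put $Y_T:=0$ for the other~$T$. For $T=T_k$ and $\|\mu\|\le K$,
\[
0\le\frac1T\ln\exn e^{T\ip{\mu}{Y_T}}\le\frac1T\ln\big(e^{TK/k}+e^{T(K-k)}\big)\to0 .
\]
Take $Y_T$ independent of~$\ze_T$. Set $\ze'_T:=\ze_T+Y_T$ if $\|\ze_T\|\le M_T$, and $\ze_T':=3\ze_T+Y_T$ otherwise. The events $\{\|\ze'_T\|\le M_T+1\}$ and $\{\|\ze_T\|\le M_T\}$ coincide. So the function~\eqref{AT} for $\ze_T'$ is $A_T'=A_T+o(1)$, uniformly on balls.

A ball of radius $1/4$ that meets the unit sphere lies in a half-space $\{\ip{\theta}{x}\ge1/2\}$ with $\|\theta\|=1$. Conditioning on $\ze_T$, we obtain $\pr(\ze_T'\in(\al)_{1/4})\le e^{-kT}$ for all $\al$ when $T=T_k$. In particular, \eqref{L} fails at $\al=\nabla A'_T(0)$, where both $\|\al\|$ and $\lal_{A_T'}(\al)$ stay bounded. This completes the proof of Theorem~\ref{t1}.\hfill$\Box$

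\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{c1}]
Sufficiency follows from Theorem~\ref{t1}(i). The bounds on $\kappa_\la$ needed for (a) and (b) were given before that theorem. For the operator norm, two $\frac14$-nets in the Euclidean sphere give $\kappa_2\le2d\ln9$. For the cut norm, $\kappa_1\le(2d+1)\ln2$.

Suppose the stated condition fails. Then, along a subsequence, $E_T$ has a subspace $2$-isomorphic to $\ell_p^m$, with $m\ge cT$ and fixed $c>0$, $p<\infty$. Indeed, $\ell_1^m$ embeds isometrically in $\ell_\infty^{2^m}$. The matrices supported in the first row form $\ell_2^d$ in the operator norm, and $\ell_1^d$ up to a factor~$2$ in the cut norm. It is therefore enough to give a counterexample in $\ell_p^m$, putting $\ze_T:=0$ off the subsequence.

Use the norm $(m^{-1}\sum|x_i|^p)^{1/p}$ and the pairing $m^{-1}\sum\mu_ix_i$. Let $\ze_T$ consist of independent symmetric signs. Then
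\[
A_T(\mu)=T^{-1}\sum_{i\le m}\ln\cosh(T\mu_i/m)\in[0,\|\mu\|].
\]
Let $q:=\min\{2,p'\}>1$, where $p'$ is the conjugate exponent. The second difference of $\ln\cosh$ with step $u$ is at most $\min\{u^2,2|u|\}\le2|u|^q$. So the numerator in [S] is at most $2c^{1-q}t^q$, and [S] holds. But $D_T(0)=0$ and $\|\ze_T\|=1$, so \eqref{L} fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c2}]
Let $E_T$ be the given subspaces and $M_T=\infty$. Then [S] holds and $\kappa_2(E_T)=O(T)$. Regard $A_T$ as a function on $E^*$ and put $D_T:=\infty$ outside~$E_T$.

Formula~\eqref{dual} holds in $E$ for both $D$ and~$D_T$. Indeed, by compactness of the level sets, $\al\mapsto D([\al]_\de)$ is a lower semicontinuous convex function. Its transform is $A+\de\|\cdot\|$, so the Fenchel--Moreau theorem applies; the same is true for~$D_T$. Hence \eqref{compare} and its counterpart hold with $\widetilde D_T=D$.

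Since the level sets of $D$ are compact, this implies~[C]. Theorem~\ref{t1}(ii) and the same comparison yield \eqref{L} and \eqref{U}, for all Borel sets $B\subset E$, with $D$ in place of~$D_T$. The first gives the lower bound for open sets. The second gives the upper bound for closed sets $B$, because $D((B)_\ep)\to D(B)$ as $\ep\to0$ by compactness.

Finally, let $\dim E=\infty$ and $d_T/T\to\infty$ along a subsequence. By Dvoretzky's theorem, $E$ has $2$-Euclidean subspaces of dimension~$d_T$. On that subsequence, take the vectors uniform on the sphere from Example~\ref{Ex1}, and put $\ze_T:=0$ elsewhere. Then $A=0$, but $\ze_T$ does not tend to zero in probability.
\end{proof}

\section{Proof of Theorem~\ref{t2}}

Let $Q_\mu(dx):=e^{\ip{\mu}{x}-\psi(\mu)}\pr(X\in dx)$. This measure has mean $\nabla\psi(\mu)$ and covariance $\nabla^2\psi(\mu)$.

{\em Upper bound in\/} (i). Put $s:=r/\sigma^2$. Given $\mu$, round its coordinates independently to the neighbouring multiples of $s$, obtaining a random $\widetilde\mu\in s\Z^N$ with mean~$\mu$. Then $\exn|\widetilde\mu_i|=|\mu_i|$ and $\operatorname{Var}\widetilde\mu_i\le s|\mu_i|$. Changing one coordinate at a time and using Taylor's formula, we get
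\[
\exn\psi(\widetilde\mu)\le\psi(\mu)+\sigma^2s\|\mu\|_1/2=\psi(\mu)+r\|\mu\|_1/2 .
\]
Therefore, for every~$x$,
\[
\ip{\mu}{x}-\psi(\mu)-r\|\mu\|_1\le\exn\big[\ip{\widetilde\mu}{x}-\psi(\widetilde\mu)-r\|\widetilde\mu\|_1/2\big].
\]
There is nothing to prove if $D([B]_r)=0$. Otherwise, let $0\le v<D([B]_r)$. By~\eqref{dual}, for each $x\in B$ there is a $\nu\in s\Z^N$ with $\ip{\nu}{x}-\psi(\nu)>v+r\|\nu\|_1/2$, and necessarily $\nu\ne0$. As $rs/2=\ln(4N)$, Markov's inequality gives
\[
\pr(X\in B)\le e^{-v}\sum_{k\in\Z^N\setminus\{0\}}(4N)^{-\|k\|_1}
=e^{-v}\Big[\Big(1+\frac2{4N-1}\Big)^N-1\Big]\le e^{-v}(e^{2/3}-1).
\]
The last factor is less than one, which proves~\eqref{nU}.

{\em Upper bound in\/} (ii). Write $|\theta|_\Sigma^2:=\ip{\theta}{\Sigma\theta}$, $w:=\exn\|G\|$ and $W(V):=\exn\sup_{\theta\in V}\ip{\theta}{G}$. The constants $C_1,C_2,\dots$ below are absolute. We use two standard facts about bounded sets $V\subset E^*$ (see Chapters 7 and~8 in~\cite{Ve18}).

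Sudakov's inequality says that $V$ can be covered by at most $\exp\{C_1W(V)^2/\rho^2\}$ balls of $|\cdot|_\Sigma$-radius $\rho$ centred in~$V$. Talagrand's majorising measure theorem~\cite{Ta87}, combined with generic chaining, gives the following. If $\exn e^{\ip{\theta}{Y}}\le e^{|\theta|_\Sigma^2/2}$ for all $\theta$, $0\in V$ and $\sup_V|\theta|_\Sigma\le\rho$, then
\begin{equation}\label{tal}
\pr\Big(\sup_{\theta\in V}\ip{\theta}{Y}>C_2(W(V)+u\rho)\Big)\le2e^{-u^2},\qquad u\ge0.
\end{equation}
Integrating, we get $\exn\exp\sup_V\ip{\theta}{Y}\le\exp\{C_3(1+W(V)+\rho^2)\}$. By Taylor's formula, these bounds apply to $Y=X-\nabla\psi(\mu)$ under each~$Q_\mu$.

For an integer $k\ge1$, the ball $V_k:=\{\|\mu\|\le k/w\}$ has $W(V_k)=k$. Cover it by at most $e^{C_1k}$ sets $V_{k,j}:=\{\mu\in V_k:|\mu-\mu_j|_\Sigma\le\sqrt k\}$, where $\mu_j\in V_k$. By convexity,
\[
\ip{\mu}{X}-\psi(\mu)\le\ip{\mu_j}{X}-\psi(\mu_j)+\ip{\mu-\mu_j}{X-\nabla\psi(\mu_j)} .
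\]
For each $j$, pass to the measure $Q_{\mu_j}$ and apply the integrated bound to $V_{k,j}-\mu_j$. Summing over $j$ gives
\[
\exn\sup_{\mu\in V_k}e^{\ip{\mu}{X}-\psi(\mu)}\le e^{C_1k}e^{C_3(1+2k)}\le e^{C_4k}.
\]
Split the supremum in~\eqref{dual} into the shells $k-1\le w\|\mu\|\le k$. For $r\ge(C_4+1)w$, this yields
\begin{equation}\label{mom}
\exn e^{D([X]_r)}\le\sum_{k\ge1}e^{C_4k-(C_4+1)(k-1)}=:C_5<\infty .
\end{equation}
The required bound follows from Markov's inequality.

{\em Lower bound in both parts.} We may assume that $D(\al)<\infty$. Take $\mu$ and $y$ from Lemma~\ref{l1}, applied to $\psi$ with $\de=\ep$. Then $Q_\mu(\|x-y\|>r)\le1/2$. In case~(i), this holds because the probability is at most $2Ne^{-r^2/(2\sigma^2)}$. In case~(ii), it follows for large enough $C$ from~\eqref{tal}, applied to the dual unit ball, since $\sigma\le2w$.

In both cases, the standard deviation of $\ip{\mu}{x}$ under $Q_\mu$ is at most $\sigma\|\mu\|$. So $Q_\mu(\ip{\mu}{x-y}>2\sigma\|\mu\|)\le1/4$. Reversing the change of measure, we get
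\[
\pr(X\in[y]_r)\ge\tfrac14\exp\{-D(y)-2\sigma\|\mu\|\}\ge\tfrac14\exp\{-(1+2\sigma/\ep)D(\al)\}.
\]
This implies~\eqref{nL}, as $\|y-\al\|\le\ep$.

{\em Proof of\/}~\eqref{mf}. For every $x$ we have $f(x)\le\sup(f-D)+r+D([x]_r)$. By~\eqref{mom},
\[
\ln\exn e^{f(X)}\le\sup(f-D)+r+\ln C_5 .
\]
Conversely, take $\al,\mu,y$ as in the lower bound. Jensen's inequality and~\eqref{tal} give
\[
\ln\exn e^{f(X)}\ge\int f\,dQ_\mu-D(y)\ge f(\al)-\ep-C_6w-D(\al).
\]
Let $\ep\to0$ and take the supremum over~$\al$. Choosing $C$ large enough completes the proof.\hfill$\Box$

\end{document}
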